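# Best Buddies Between Different Objects: A Trace Formula and a Guarantee for Template Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Best-Buddies Similarity (BBS) counts mutual nearest neighbors between two point sets. Its known justification, convergence to a Chi-Square expression, concerns independent samples from overlapping densities. The point sets of two images lie on different surfaces, where Chi-Square carries no information. We determine what BBS measures there.

Take any two compact sets in $\mathbb R^d$ whose dimensions add up to less than $d$, and sample them ever more densely in any manner. We prove that the number of best buddies, averaged over a small perturbation of the pose, stays bounded. At almost every pose its limit is the sum of $1/|\det(\mathrm{Id}-DR)|$ over the fixed points of the round-trip nearest point map $R$. No smoothness is assumed. For a template and a deformed copy of it on the pixel grid, we find the limit of the entire BBS likelihood map. It shows that BBS finds a smooth, distinctive object under any fraction of unrelated outliers below one. The score survives appearance changes up to the square root of the pixel spacing, and this order is sharp.

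## 1 Introduction

Matching by mutual nearest neighbors is used in template matching [1], [2], point cloud registration [3] and the integration of single-cell data [4]. The Best-Buddies Similarity (BBS) of [1], [2] is the fraction of points that belong to such a match, called a Best-Buddies Pair (BBP). Its success rests on two observations. Unrelated content produces few BBPs, and a deformed copy of an object produces many.

To explain this, Oron et al. [1] proved that for independent samples from densities $f,g$ on the line, the expected BBS converges to

$$\int\frac{fg}{f+g}=\frac12-\frac14\chi^2(f,g).\tag{1}$$

This result does not reach the setting in which BBS is used. Pixels are not independent samples, and they have no density in the location-appearance space, because they lie on a surface. Even a slight change of appearance gives a different surface. The two distributions are then mutually singular, and $\chi^2$ takes its largest value at right and wrong windows alike. Singularity does not make BBS small either, since two parallel squares facing each other score exactly as two coincident ones do.

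We show that in this setting BBS is governed by the *round-trip map*, which sends a point of one object to its nearest point on the other and back. For unrelated objects, each fixed point of this map contributes an explicit number of BBPs, whatever the sampling. For related objects, a pixel contributes when its round trip misses by about one pixel or less.

Our main contributions are:

- **(a)** an exact formula for the mean number of BBPs between any two finite sets in a random relative pose (Theorem 1);
- **(b)** a trace formula for the limiting number of BBPs between arbitrary compact sets (Theorem 2);
- **(c)** the limit of the BBS likelihood map on pixel grids, with a correctness guarantee under deformation, occlusion and appearance change, and a sharp tolerance threshold (Theorem 3).

## 2 Related Work

The closest work is [1], whose analysis assumes independent samples from densities. Talmi et al. [5] use a similar model for a related measure. The integral in (1) also arises for other two-sample graph statistics [6], and Penrose and Yukich [7] give limit theorems for nearest neighbor statistics on a single manifold. We know of no earlier limit theorem for BBPs between different low-dimensional sets or on pixel grids.

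Two of our themes have appeared as heuristics. Haghverdi et al. [4] argue that mutual neighbors tolerate an offset orthogonal to the data. Kalal et al. [8] use a forward-backward error to detect tracking failures. Nearest point maps between manifolds also appear in a recent analysis of diffusion across batches [9].

Theorem 1 is a kinematic formula, in the tradition of those for distances between moving convex bodies [10]. The measures in it are those of the local Steiner formula of Hug, Last and Weil [11]. Lemma 1 is a local form of results of Kneser [12] and Stachó [13] on parallel sets. The weights $1/|\det(\mathrm{Id}-DR)|$ are those of the Atiyah–Bott flat trace of a smooth map [14]. The new point is that they count best buddies, and that they do so for sets with no regularity.

## 3 Best-Buddies Similarity

**General Definition:** Let $P,Q\subset\mathbb R^d$ be finite and nonempty, with $d\ge2$. Each point selects one nearest neighbor in the other set, with ties broken arbitrarily. A BBP is a pair of points that select each other. We write $n(P,Q)$ for the number of BBPs, so that

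$$\mathrm{BBS}(P,Q)=n(P,Q)/\min\{|P|,|Q|\}.$$

We write $n_{r_0}(P,Q)$ for the number of BBPs of length greater than $r_0$. Note that $n(P,Q)$ is the trace of the 0–1 matrix of the round trip $P\to Q\to P$.

**Continuous Objects:** For a nonempty compact set $A$, let $r_A(a)$ be the distance from $a$ to $A$, and let $\pi_A(a)$ be a nearest point. Off $A$, put $u_A(a)=(a-\pi_A(a))/r_A(a)$.

We call $\pi_A$ differentiable at $a$ if the nearest point of $a$ is unique and every nearest point of $a+h$ equals $\pi_A(a)+D\pi_A(a)h+o(|h|)$. This holds for almost every $a$, by Alexandrov's theorem [15] applied to the convex function $(|a|^2-r_A(a)^2)/2$.

A *mutual pair* of compact sets $A,B$ is a pair $(x,y)\in A\times B$ with $|x-y|=r_A(y)=r_B(x)$. For $r_0\ge0$ define

$$\mathrm{Tr}_{r_0}(A,B)=\sum_{(x,y)}\frac1{|\det(\mathrm{Id}-D\pi_A(y)\,D\pi_B(x))|}.\tag{2}$$

The sum is over the mutual pairs of length greater than $r_0$ at which both derivatives exist and the determinant is nonzero. The product in (2) is the derivative of the round trip $R=\pi_A\circ\pi_B$.

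As a toy example, take two skew segments in $\mathbb R^3$ at angle $\theta$, whose closest points are interior. There is one mutual pair. The round trip contracts by $\cos^2\theta$, so $\mathrm{Tr}_0=1/\sin^2\theta$. At $\theta=10^\circ$, formula (2) predicts about 33 BBPs on average, however densely the segments are sampled.

**Poses:** Let $\mathcal G$ be the group of motions $g=(\rho,t):y\mapsto\rho y+t$, with $\rho\in O(d)$. We use the measure $dg=d\rho\,dt$, where $d\rho$ is the Haar probability measure. The area of the unit sphere $S^{d-1}$ is $\kappa$, and $\dim$ denotes upper box dimension.

### 3.1 BBS for Template Matching

The template is a feature map $T:\Omega\to\mathbb R^d$ on $\Omega=[0,1]^2$. The image is a map $J:W\to\mathbb R^d$ on a closed rectangle with sides longer than 1. Both maps are bounded, and continuous outside closed null sets $\Sigma_T,\Sigma_J$.

The visible object is a nonempty open set $O\subset\Omega\setminus\Sigma_T$ on which $T$ is a smooth immersion. It appears in the image through a smooth diffeomorphism $\varphi:O\to\varphi(O)\subset W$, so $J\circ\varphi=T$ on $O$. Everything else is clutter or occlusion. The appearance also changes by $\delta e$, where $\delta\ge0$ and $e:\Omega\to\mathbb R^d$ is bounded and is smooth on $O$.

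Pixels lie on the grid $\varepsilon\mathbb Z^2$, with $1/\varepsilon$ an integer. For a window $\Omega+t\subset W$ with $t\in\varepsilon\mathbb Z^2$, we use the location-appearance distance of [1]:

$$c(x,y)=|T(x)+\delta e(x)-J(y)|^2+\lambda|y-t-x|^2 .\tag{3}$$

The resulting score is $\mathrm{BBS}_\varepsilon(t)$. We make three assumptions.

- **(A1) Distinctive object.** For almost every $x\in O$, $T(x_i)\to T(x)$ implies $x_i\to x$, and $J(y_i)\to T(x)$ implies $y_i\to\varphi(x)$.
- **(A2) Unrelated clutter.** Almost every $y\notin\varphi(O)$ has no *local partner*. A local partner is an interior point $x\in\Omega\setminus\Sigma_T$ such that $x$ locally minimizes $|T(\cdot)-J(y)|$ and $y$ locally minimizes $|T(x)-J(\cdot)|$.
- **(A3) No resonance with the grid.** For almost every $x\in O$, we have $D\varphi(x)^\top j\notin\mathbb Z^2$ for all nonzero $j\in\mathbb Z^2$.

Appendix D shows that (A2) is generic, even for rough clutter. For real analytic $\varphi$ on a connected $O$, (A3) fails only if some $\langle j,\varphi\rangle$ is affine with integer gradient, as happens for a pure translation.

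## 4 Analysis

We first compute the mean number of BBPs exactly. We then pass to continuous objects, and finally to the likelihood map.

### 4.1 Expected Number of BBPs

For compact $A$, let $\Lambda_{A,r}$ be the image of the surface measure $\mathcal H^{d-1}$ on $\{r_A=r\}$ under $a\mapsto(\pi_A(a),u_A(a))$. It is defined for almost every $r>0$, by the coarea formula [16] and the fact that $|\nabla r_A|=1$ almost everywhere off $A$. Let $s_A(r)$ be its total mass. For a finite set,

$$d\Lambda_{P,r}=r^{d-1}\sum_{p\in P}\delta_p\otimes\mathbb I[\pi_P(p+ru)=p]\,du .\tag{4}$$

For a Borel function $f\ge0$ on $\mathcal G\times(0,\infty)$, define

$$\mathcal I_{A,B}(f)=\int_0^\infty\!\frac{dr}{\kappa r^{d-1}}\iint\!\int_{\rho u'=-u}\! f\big((\rho,\,p+ru-\rho q),\,r\big)\,d\rho\;d\Lambda_{A,r}(p,u)\,d\Lambda_{B,r}(q,u').\tag{5}$$

The innermost integral is the uniform average over $\{\rho:\rho u'=-u\}$.

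**Theorem 1 (Kinematic formula).** *For all finite $P,Q$,*

$$\int_{\mathcal G}\ \sum_{\text{BBPs }(p,gq)\text{ of }P,\,gQ}f(g,|p-gq|)\,dg=\mathcal I_{P,Q}(f).$$

*In particular,*

$$\int_{\mathcal G}\#\{\text{BBPs of length}\le r_1\}\,dg=\int_0^{r_1}\frac{s_P(r)\,s_Q(r)}{\kappa r^{d-1}}\,dr.\tag{6}$$

**Proof:** Fix $p,q,\rho$, and replace $t$ by the variable $v=gq-p$. Outside a null set of $v$, the pair $(p,gq)$ is a BBP exactly when

$$\pi_P(p+v)=p\quad\text{and}\quad\pi_Q(q-\rho^{-1}v)=q.$$

Write $v=ru$, so that $dv=r^{d-1}dr\,du$. For fixed $u$, the vector $u'=-\rho^{-1}u$ has law $du'/\kappa$. Given $u'$, the matrix $\rho$ is uniform on $\{\rho u'=-u\}$. Summing over $p,q$ and using (4) twice gives (5). ∎

Voronoi cells are convex, so by (4) the measure $r^{1-d}\Lambda_{P,r}$ is nonincreasing in $r$. Let $A_r=\{r_A\le r\}$. If $P\subset A$, then

$$\mathrm{vol}(A_r)\ge\int_0^rs_P\ge r\,s_P(r)/d.$$

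Hence, for $P\subset A$ and $Q\subset B$,

$$\frac{s_P(r)s_Q(r)}{\kappa r^{d-1}}\le\frac{d^2\,\mathrm{vol}(A_r)\,\mathrm{vol}(B_r)}{\kappa\,r^{d+1}}.\tag{7}$$

The right side is locally bounded on $(0,\infty)$. Near zero it is $O(r^{d-k-1})$ for every $k>\dim A+\dim B$. Poses in a compact set produce only pairs of bounded length, so (6) gives the following.

**Corollary 1 (Outlier rejection).** *Let $\dim A+\dim B<d$, and let $g$ be a random pose with a bounded, compactly supported density. Then $E[n(P,gQ)]$ is bounded by one constant over all finite $P\subset A$ and $Q\subset B$.*

Thus unrelated objects with $N$ points each have expected BBS of order $1/N$. For two surfaces, five feature dimensions suffice.

### 4.2 BBS and the Trace of the Round Trip

We say that finite sets $P_i\subset A$ *fill* $A$ if they converge to it in Hausdorff distance. Finer and finer nets do so. So, almost surely, do growing independent samples from any distribution with support $A$.

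**Lemma 1.** *If $P_i$ fill $A$, then $\Lambda_{P_i,r}\to\Lambda_{A,r}$ weakly for almost every $r>0$.*

**Lemma 2.** *Define a measure $\mathfrak m$ on $\mathcal G$ by $\int f\,d\mathfrak m=\mathcal I_{A,B}\big(f(g)\,\mathbb I[r>r_0]\big)$. Then*

$$d\mathfrak m=\mathrm{Tr}_{r_0}(A,gB)\,dg+d\mathfrak m_s .$$

*The measure $\mathfrak m_s$ is carried by a null set of poses, each having a mutual pair at which the determinant in (2) vanishes.*

The proofs are in Appendices A and B. Intuitively, a small determinant means that the round trip nearly fixes a large neighborhood of the mutual pair. Many sample points then return to themselves.

**Theorem 2 (Trace formula).** *Let $A,B\subset\mathbb R^d$ be any nonempty compact sets, and let $r_0>0$. If $\dim A+\dim B<d$, the value $r_0=0$ is also allowed. Then $\mathfrak m$ is locally finite. For all $P_i$ filling $A$, all $Q_i$ filling $B$, and every continuous compactly supported $f$,*

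$$\lim_{i\to\infty}\int f(g)\,n_{r_0}(P_i,gQ_i)\,dg=\int f(g)\,\mathrm{Tr}_{r_0}(A,gB)\,dg+\int f\,d\mathfrak m_s.\tag{8}$$

*Consequently, for almost every pose $g_0$,*

$$\lim_{\eta\to0}\ \lim_{i\to\infty}\ \frac1{|U_\eta|}\int_{U_\eta}n_{r_0}(P_i,gQ_i)\,dg=\mathrm{Tr}_{r_0}(A,g_0B)<\infty.\tag{9}$$

*Here $U_\eta$ is the ball of radius $\eta$ about $g_0$ in a fixed Riemannian metric, and $\eta$ avoids a countable set.*

**Proof:** We may assume $f\ge0$. By Theorem 1, the integral on the left of (8) equals $\mathcal I_{P_i,Q_i}(f\,\mathbb I[r>r_0])$.

The innermost average in (5) is bounded and continuous in $(p,u,q,u')$, and it vanishes for large $r$. By Lemma 1, the integrand in $r$ therefore converges for almost every $r$. It is dominated by $\|f\|_\infty$ times the right side of (7), which is integrable on bounded subsets of $(r_0,\infty)$. The limit is thus $\int f\,d\mathfrak m<\infty$, and Lemma 2 gives (8).

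For all but countably many $\eta$ we have $\mathfrak m(\partial U_\eta)=0$, so the inner limit in (9) is $\mathfrak m(U_\eta)/|U_\eta|$. Lebesgue differentiation gives (9). ∎

Some averaging is necessary, since a count is an integer and the trace usually is not. The limit depends neither on the sampling densities nor on the ratio of the sample sizes.

As a check, take two unit balls with a gap $r$. Their trace is $(1-(1+r)^{-2})^{1-d}$, and the poses with gap in $dr$ have measure $\kappa(2+r)^{d-1}dr$. The product is $\kappa(1+r)^{2d-2}r^{1-d}dr$, which is the integrand of (6) with $s(r)=\kappa(1+r)^{d-1}$.

### 4.3 The BBS Likelihood Map

We now turn to the model of Section 3.1. For $x\in O$ put

$$G=DT^\top DT,\qquad L=(D\varphi)^{-1},\qquad C=L^\top GL,$$

and let $e^\perp$ be the component of $e$ orthogonal to the range of $DT$. For $\alpha,\beta\ge0$ define a residual and its drift:

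$$E_t(x)=\alpha|e^\perp(x)|^2+\beta|\varphi(x)-x-t|^2,\qquad v_t=-\tfrac12G^{-1}\nabla E_t .$$

Let $V_M$ be the Voronoi cell of $0$ in $\mathbb Z^2$ for the quadratic form $M$. Define

$$\Theta_x(v)=\mathrm{area}\{z\in V_{C(x)}:\ v+L(x)z\in V_{G(x)}\},$$

$$S(t)=\int_{O\cap\varphi^{-1}(\Omega+t)}\Theta_x(v_t(x))\,dx.\tag{10}$$

The function $\Theta_x$ is continuous, at most 1, and positive at 0. By dominated convergence, $S$ is continuous.

The next lemma describes the round trip near the object. Its proof is in Appendix C.

**Lemma 3.** *Let $\varepsilon,\delta,\lambda\to0$, and let the window positions tend to $t$. Suppose $x_0\in O$ has the property in (A1) and $\varphi(x_0)$ is interior to $\Omega+t$. Then the following hold uniformly for $x$ in a disc $X_0$ about $x_0$ and for bounded $z,z'$.*

*(a) The cost $c(x,\cdot)$ has a unique minimizer $\sigma(x)$ in the window, and $\sigma\to\varphi$ in $C^2$. For $y=\sigma(x)+\varepsilon z$, the cost $c(\cdot,y)$ has a unique minimizer $\tau(y)$. Each cost exceeds its minimum by at least a fixed multiple of the squared distance to its minimizer.*

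*(b) We have*

$$c(x,y)-c(x,\sigma(x))=\varepsilon^2(z^\top Cz+o(1)),$$

$$c(\tau(y)+\varepsilon z',y)-c(\tau(y),y)=\varepsilon^2(z'^\top Gz'+o(1)).$$

*(c) We have $\tau(y)=x+w(x)+\varepsilon(Lz+o(1))$, where*

$$w=-\tfrac12G^{-1}\nabla\big(\delta^2|e^\perp|^2+\lambda|\varphi-x-t|^2\big)+o(\delta^2+\lambda).$$

**Theorem 3.** *Assume (A1)–(A3), and let $\varepsilon\to0$.*

1. *If $\delta^2/\varepsilon\to\alpha$ and $\lambda/\varepsilon\to\beta$, both finite, then $\max_t|\mathrm{BBS}_\varepsilon(t)-S(t)|\to0$.*
2. *Suppose also that $\alpha=\beta=0$ and that $\varphi(O)\subset\Omega+t\subset W$ for some $t$. Then every limit point $t^*$ of maximizers of $\mathrm{BBS}_\varepsilon$ satisfies $\varphi(O)\subset\Omega+t^*$, however small the area of $O$.*
3. *Suppose $\delta,\lambda\to0$, $(\delta^2+\lambda)/\varepsilon\to\infty$ and $(\delta^2,\lambda)/(\delta^2+\lambda)\to(\alpha,\beta)$. If $\nabla E_t\ne0$ almost everywhere on $O$ for every $t$, then $\max_t\mathrm{BBS}_\varepsilon(t)\to0$.*
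4. *Fix $t$, and replace the two grids by $N=\varepsilon^{-2}$ independent uniform points each. Under the scaling of part 1, and without (A3), the expected BBS converges to*

$$\int_{O\cap\varphi^{-1}(\Omega+t)}h\,\exp\!\Big(-\pi h\,\frac{v_t^\top Gv_t}{\sqrt{\det G}}\Big)dx,\qquad h=\frac{|\det D\varphi|}{1+|\det D\varphi|}.\tag{11}$$

**Proof:** Since $S$ is continuous, uniform convergence follows once we treat window positions $t_\varepsilon\to t$. Put mass $\varepsilon^2$ on each BBP $(x,y)$, and let $\zeta$ be a subsequential weak limit of these measures. The total mass of $\zeta$ is the limit of the score. A pixel belongs to at most one BBP, so both marginals of $\zeta$ are bounded by Lebesgue measure.

*Outliers contribute nothing.* By the marginal bound, $\zeta$-almost every $(x,y)$ lies in $\Omega'\times W'$, where

$$\Omega'=\mathrm{int}\,\Omega\setminus\Sigma_T,\qquad W'=\mathrm{int}(\Omega+t)\setminus\Sigma_J.$$

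Suppose some $x'\in\Omega'$ has $|T(x')-J(y)|<|T(x)-J(y)|$. For small $\varepsilon$, every pixel near $y$ then prefers a pixel near $x'$ to all pixels near $x$. Hence $(x,y)\notin\operatorname{supp}\zeta$. The same holds with the roles exchanged.

So for $\zeta$-almost every pair, $x$ minimizes $|T(\cdot)-J(y)|$ on $\Omega'$, and $y$ minimizes $|T(x)-J(\cdot)|$ on $W'$. By (A2) and the marginal bound, $y\in\varphi(O)$. The first minimum is then zero, and (A1) gives $y=\varphi(x)$.

Thus $\zeta$ is carried by the graph of $\varphi$. It remains to compute its first marginal on the discs $X_0$ of Lemma 3, which cover almost all of $O\cap\varphi^{-1}(\Omega+t)$.

*Which pixels have a best buddy.* For a pixel $x\in X_0$, let $z\in V_C$ represent $-\sigma(x)/\varepsilon$ modulo $\mathbb Z^2$. By Lemma 3(a) and (b), the nearest neighbor of $x$ is $y=\sigma(x)+\varepsilon z$, unless $z$ is within $o(1)$ of $\partial V_C$. By Lemma 3(c),

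$$(\tau(y)-x)/\varepsilon=v_t(x)+Lz+o(1).$$

Hence $x$ is the nearest neighbor of $y$ exactly when

$$v_t(x)+Lz\in V_G,\tag{12}$$

unless this vector is within $o(1)$ of $\partial V_G$.

*Equidistribution.* We claim that the points $(x,\sigma(x)/\varepsilon\bmod\mathbb Z^2)$, with masses $\varepsilon^2$, converge to Lebesgue measure on $X_0\times\mathbb R^2/\mathbb Z^2$. By Weyl's criterion it suffices to show that

$$\varepsilon^2\sum_x\psi(x)\exp\big(2\pi\mathrm i\langle j,\sigma(x)\rangle/\varepsilon\big)\to0$$

for each nonzero $j\in\mathbb Z^2$ and each continuous $\psi$ with compact support in $X_0$.

Divide the grid into $M\times M$ blocks. Within a block, $\sigma(x+\varepsilon k)/\varepsilon=\sigma(x)/\varepsilon+D\varphi(x)k+o(1)$. The upper limit of the modulus of the sum is therefore at most

$$\int|\psi(x)|\,\Big|M^{-2}\sum_{k\in\{0,\dots,M-1\}^2}\exp\big(2\pi\mathrm i\langle D\varphi(x)^\top j,k\rangle\big)\Big|\,dx .$$

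By (A3) and dominated convergence, this tends to zero as $M\to\infty$.

The boundary cases of (12) and of $z\in V_C$ form a closed null set in $X_0\times\mathbb R^2/\mathbb Z^2$. So the first marginal of $\zeta$ has density $\Theta_x(v_t(x))$ on $X_0$. This proves part 1.

*Part 2.* By part 1, $t^*$ maximizes $S$. Since $\Theta_x(0)>0$, we have $S(t)\le\int_O\Theta_x(0)\,dx$, with equality exactly when the open set $\varphi(O)\setminus(\Omega+t)$ is empty. Equality is attained by assumption.

*Part 3.* The outlier step is unchanged. By Lemma 3, a pixel $x\in X_0$ with a best buddy satisfies $w(x)=O(\varepsilon)$. But near almost every $x_0$, $|w|$ is at least a fixed multiple of $\delta^2+\lambda$, which is much larger than $\varepsilon$. Hence $\zeta=0$.

*Part 4.* Let $\zeta$ now be a limit of the expected measures. The outlier step still applies, because any fixed disc contains a sample point with probability tending to one.

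Given a sample point at $x\in X_0$, write $y=\sigma(x)+\varepsilon z$, so that $N\,dy=dz$. The probability that $x$ has a best buddy with $|z|\le K$ is

$$\int_{|z|\le K}(1-a_1)^{N-1}(1-a_2)^{N-1}dz,$$

where $a_1$ and $a_2$ are the areas of $\{c(x,\cdot)<c(x,y)\}$ and $\{c(\cdot,y)<c(x,y)\}$. By Lemma 3,

$$Na_1\to\frac{\pi z^\top Cz}{\sqrt{\det C}},\qquad Na_2\to\frac{\pi(v_t+Lz)^\top G(v_t+Lz)}{\sqrt{\det G}}.$$

By the same lemma, the limiting probability that the nearest neighbor of $x$ has $|z|>K$ is at most $\exp(-c_0K^2)$ for some $c_0>0$. So we may let $K\to\infty$.

Put $\gamma=|\det D\varphi|$, $\xi=Lz$ and $\|\xi\|^2=\xi^\top G\xi/\sqrt{\det G}$. The limiting probability is

$$\gamma\int\exp\big(-\pi\gamma\|\xi\|^2-\pi\|v_t+\xi\|^2\big)d\xi=h\exp(-\pi h\|v_t\|^2).$$

This proves (11). ∎

The theorem explains three properties of BBS.

**Chi-Square is the case of no drift.** In template coordinates the two sampling densities are $f=1$ and $g=|\det D\varphi|$, so $h=fg/(f+g)$. Formula (11) is (1) with a Gaussian penalty on the round-trip error.

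**Tolerance follows a square root law.** Neighboring pixels differ in appearance by order $\varepsilon$, yet changes of order $\sqrt\varepsilon$ are tolerated. The reason is that the round trip responds to the gradient of the *squared* residual.

**The likelihood map is a sum of votes.** For $\alpha=0$,

$$v_t=-\beta G^{-1}(D\varphi-\mathrm{Id})^\top(\varphi(x)-x-t).$$

In (11), each object pixel inside the window therefore casts a vote that is largest when $t$ equals its own displacement $\varphi(x)-x$. Outliers cast no votes.

## 5 Conclusions

We have identified what BBS measures when two point sets lie on different objects. For unrelated objects in a feature space of high enough dimension, the mean number of BBPs is bounded and is given by the trace of the round-trip map. For a template and its deformed copy, a positive fraction of the pixels are BBPs, and the likelihood map has an explicit limit.

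The results have limitations. Theorem 2 averages over rigid motions of the feature space and gives no rate. Theorem 3 assumes a smooth object without pixel noise, and a location weight that decreases with the pixel spacing. Its third part shows that the normalized score vanishes above the threshold, but not that the maximizer becomes wrong. The tolerance threshold for rough or noisy objects remains open.

## Appendix A: Proof of Lemma 1

We have $r_{P_i}\to r_A$ uniformly, and $\pi_{P_i}(a)\to\pi_A(a)$ wherever the nearest point is unique. The level sets $\{r_A=r\}$ with $r>0$ have volume zero, since $|\nabla r_A|=1$ almost everywhere off $A$.

Let $\psi\ge0$ be continuous on $A\times S^{d-1}$, and let $0<r_1<r_2$. By the coarea formula and dominated convergence,

$$\int_{r_1}^{r_2}\Lambda_{P_i,r}(\psi)\,dr=\int_{r_1<r_{P_i}<r_2}\psi(\pi_{P_i},u_{P_i})\,da\ \longrightarrow\ \int_{r_1}^{r_2}\Lambda_{A,r}(\psi)\,dr.$$

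The function $r^{1-d}\Lambda_{P_i,r}(\psi)$ is nonincreasing. Its value at $r$ thus lies between its averages over $[r,r+\eta]$ and $[r-\eta,r]$, taken with weight $r^{d-1}$. Let $i\to\infty$ and then $\eta\to0$. This gives convergence at every Lebesgue point of $r\mapsto\Lambda_{A,r}(\psi)$. Applying this to a countable dense family of $\psi$ completes the proof. ∎

## Appendix B: Proof of Lemma 2

**Parametrization.** In (5), put $a=p+ru$ and $b=q+ru'$. Let $Z$ be the set of triples $(a,b,\rho)$ such that $a$ and $b$ have unique nearest points in $A$ and $B$ respectively, and

$$r_A(a)=r_B(b)=r>r_0,\qquad\rho u_B(b)=-u_A(a).$$

Then $\mathfrak m$ is the image of the measure

$$d\ell=\frac{dr\;d\mathcal H^{d-1}(a)\;d\mathcal H^{d-1}(b)\;d\rho_{\rm fiber}}{\kappa r^{d-1}}$$

under the map $g(a,b,\rho)=(\rho,\pi_A(a)-\rho b)$. Here $d\rho_{\rm fiber}$ is the uniform average in (5).

The points of $Z$ over a pose $g$ correspond bijectively to the mutual pairs of $A$ and $gB$ that have length greater than $r_0$ and unique nearest points. The correspondence is $(x,y)=(gb,a)$.

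**Reduction to $C^1$ maps.** A map that is differentiable almost everywhere agrees with a $C^1$ map outside a set of arbitrarily small measure [16, 3.1.8 and 3.1.16]. The two derivatives agree at almost every point where the maps do.

So almost all of $\mathbb R^d\setminus A$ is a countable disjoint union of compact sets $K$, on each of which $\pi_A$ and $D\pi_A$ agree with a $C^1$ map $\tilde\pi_A$ and its derivative. Choose sets $K'$ and maps $\tilde\pi_B$ in the same way. By the coarea formula, the omitted values of $a$ and $b$ carry no $\ell$-mass.

Fix $K,K'$, and consider the $C^1$ maps

$$v=a-\tilde\pi_A(a)+\rho\,(b-\tilde\pi_B(b)),\qquad t=\tilde\pi_A(a)-\rho b.$$

On $K\times K'\times O(d)$, the set $Z$ is given by $v=0$ and $r>r_0$.

**The measure $\ell$.** The functions $r=|a-\tilde\pi_A(a)|$ and $r'=|b-\tilde\pi_B(b)|$ are $C^1$ near $K$ and $K'$. On these sets they agree to first order with $r_A$ and $r_B$, so their gradients there have length one. Let $\omega$ be the direction of $\rho(b-\tilde\pi_B(b))$. At points of $K\times K'\times O(d)$,

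$$da=dr\,d\mathcal H^{d-1}(a),\qquad db=dr'\,d\mathcal H^{d-1}(b),\qquad d\rho=\kappa^{-1}d\omega\,d\rho_{\rm fiber}.$$

For fixed $a$ we have $v=\text{const}+r'\omega$, so $dv=r'^{\,d-1}dr'd\omega$. Thus $v$ is a submersion there, and this piece of $Z$ lies in a $C^1$ manifold of the same dimension as $\mathcal G$. Along the piece, $da\,db\,d\rho=dv\,d\ell$.

**The Jacobian.** It follows that the Jacobian of $g$ on this piece, relative to $\ell$ and $dg$, equals that of the map $(a,b,\rho)\mapsto(v,t,\rho)$. The latter is

$$\left|\det\begin{pmatrix}\mathrm{Id}-D\pi_A&\rho(\mathrm{Id}-D\pi_B)\\ D\pi_A&-\rho\end{pmatrix}\right|=\left|\det\begin{pmatrix}\mathrm{Id}&-\rho D\pi_B\\ D\pi_A&-\rho\end{pmatrix}\right|=|\det(\mathrm{Id}-D\pi_A\,\rho D\pi_B\,\rho^{-1})|.$$

Since $\rho D\pi_B(b)\rho^{-1}=D\pi_{gB}(gb)$, this is the determinant in (2).

Now apply the area formula [16]. The part of $\ell$ where the Jacobian is nonzero has an absolutely continuous image. Its density is the sum of the reciprocal Jacobians over the preimages. The set where the Jacobian vanishes has a null image. Summing over $K,K'$ proves the lemma, with the sum (2) restricted to $a\in\bigcup K$ and $b\in\bigcup K'$.

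**The omitted pairs.** It remains to show that this restriction changes (2) only on a null set of poses.

Split the sets where $\pi_A$ and $\pi_B$ are differentiable, off $A$ and $B$, into countably many small pieces on which the nearest point, its distance and its direction are Lipschitz. By differentiability of $r_B$, we may also require that each piece for $B$ has a unit vector $\xi$ with

$$|r_B(b)-r_B(b')-\langle\xi,b-b'\rangle|\le\tfrac12|b-b'|$$

for all $b,b'$ in the piece. Then $b$ is a Lipschitz function of $r_B(b)$ and of its projection $\bar b$ onto $\xi^\perp$.

On $Z$ we have $r_B(b)=r_A(a)$. Also, $\rho$ is locally a smooth function of the two directions and of an element $\rho'\in O(d-1)$. So on countably many pieces, $g$ is a Lipschitz function of $(a,\bar b,\rho')$. These variables have total dimension

$$d+(d-1)+\tfrac12(d-1)(d-2)=\tfrac12d(d+1),$$

which is the dimension of $\mathcal G$. A null set of values of $a$ therefore gives a null set of poses. Exchanging $A$ with $B$ and $g$ with $g^{-1}$ gives the same conclusion for $b$. ∎

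## Appendix C: Proof of Lemma 3

Near $(x_0,\varphi(x_0))$, the cost (3) is smooth in $(x,y,\delta,\lambda,t)$. For $\delta=\lambda=0$ it vanishes on the graph of $\varphi$. Its Hessians there are $2G$ in $x$ and $2C$ in $y$. Choose discs $X_1$ about $x_0$ and $Y_1$ about $\varphi(x_0)$ on which it is uniformly strongly convex in each variable for small $\delta,\lambda$.

By (A1), $|J-T(x_0)|$ is bounded away from zero outside $Y_1$, and $|T-T(x_0)|$ is bounded away from zero outside $X_1$. So for $x,y$ in smaller discs, competitors outside $Y_1,X_1$ lose by a fixed margin. The implicit function theorem gives interior minimizers $\sigma,\tau$. They are smooth in all variables, and they equal $\varphi,\varphi^{-1}$ when $\delta=\lambda=0$. Together with strong convexity and the boundedness of the domains, this proves (a). Taylor's formula at the minimizers gives (b).

For (c), put $w(x)=\tau(\sigma(x))-x$. The expansion of $\tau(y)$ follows from $D\tau\to L$.

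To compute $w$, consider $m(x)=c(x,\sigma(x))$, which is smooth in $(x,\delta,\lambda,t)$. For $\lambda=0$, it is the squared distance from $T(x)+\delta e(x)$ to the object surface, namely $\delta^2|e^\perp|^2+O(\delta^3)$. At $\delta=\lambda=0$ we have $\partial_\lambda m=|\varphi-x-t|^2$. Hence, in $C^1(X_0)$,

$$m=\delta^2|e^\perp|^2+\lambda|\varphi-x-t|^2+o(\delta^2+\lambda).$$

Finally, $\nabla_yc$ vanishes at $(x,\sigma(x))$, and $\nabla_xc$ vanishes at $(x+w,\sigma(x))$. Since $w\to0$,

$$\nabla m(x)=\nabla_xc(x,\sigma(x))-\nabla_xc(x+w,\sigma(x))=-(2G+o(1))\,w.$$

Solving for $w$ gives (c). ∎

## Appendix D: Unrelated Clutter Is Generic

**Claim:** *Suppose $T(\Omega)$ has volume zero in $\mathbb R^d$. Let $J$ be continuous on an open set $W_0$, with every level set of area zero. Then for almost every $g\in\mathcal G$, almost no $y\in W_0$ has a local partner for the maps $T$ and $gJ$.*

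**Proof:** A local partner gives a mutual pair of $A=T(X)$ and $gB$, where $B=J(Y)$, for some closed rational discs $X\subset\Omega\setminus\Sigma_T$ and $Y\subset W_0$. It suffices to treat one pair of discs.

The Voronoi cell of $q\in B$ is convex and contains $q$. Almost every point has a unique nearest point in $B$, so only countably many cells have positive volume. Thus for almost every $y\in Y$, the cell of $q=J(y)$ lies in a hyperplane $q+H$.

Fix such a $y$, and use $(\rho,a)$ with $a=gq$ as coordinates on $\mathcal G$. Almost every $a$ lies outside $A$ and has a unique nearest point. A mutual pair containing $a$ then requires $\rho^{-1}(\pi_A(a)-a)\in H$, which fails for almost every $\rho$. Fubini's theorem completes the proof. ∎
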